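# A DIRECT PROOF OF THE SADDLE-POINT THEOREM FOR IDENTIFYING DISCONTINUOUS PARAMETERS IN ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zou showed that the identification of a diffusion coefficient by energy-norm least squares with total variation regularization is equivalent to a saddle-point problem for an augmented Lagrangian. We give an elementary proof of their theorem. As in their argument, the observation lies in $H_0^1$, and an example shows that this cannot be dropped. The multiplier is the observation minus the optimal state, and completing a square takes the place of Hahn–Banach separation. The formula for the multiplier also shortens the proof that, on Lipschitz polyhedra, any sequence of finite element saddle-points with vanishing mesh size has a subsequence converging to a continuous saddle-point. States and multipliers converge strongly in $H^1$.

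**Key words.** parameter identification, augmented Lagrangian, saddle-point, total variation, finite element method

**AMS subject classifications.** 35R30, 49K20, 65N30

## 1. Introduction

Our aim is to give a short proof of a theorem of Chen and Zou [1] on the recovery of a possibly discontinuous coefficient $q$ in

$$-\nabla\cdot(q\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

from an observation $z$ of $u$. Here $\Omega\subset\mathbb R^d$ is a bounded domain, $f\in H^{-1}(\Omega)$, and $z\in V=H_0^1(\Omega)$. Ito and Kunisch [9] treated smooth coefficients by the augmented Lagrangian method, and Chen and Zou extended the method to coefficients of bounded variation. A parabolic version is due to Guo and Zou [6], and an abstract elliptic version to Gockenbach and Khan [5].

We recall the formulation in [1]. Fix $0<\alpha_1\le\alpha_2$ and $\beta>0$, and put

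$$K=\{q\in BV(\Omega);\ \alpha_1\le q\le\alpha_2\ \text{a.e.}\},\qquad R(q)=\beta\int_\Omega|Dq|,$$

where $\int_\Omega|Dq|$ is the total variation of $q$. The set $K$ is convex, and the seminorm $R$ is finite and convex on $K$. We write $\|\cdot\|$ for the $L^2$ norm, and $(\cdot,\cdot)$ for the $L^2$ product or the pairing of $H^{-1}(\Omega)$ with $V$. The problem is

$$\text{minimize}\quad J(q,v)=\frac12\int_\Omega q|\nabla(v-z)|^2dx+R(q)\tag{1.1}$$

$$\text{subject to}\quad (q,v)\in K\times V,\quad e(q,v)=0,\tag{1.2}$$

where $e(q,v)\in V$ is defined, as in [1, (1.4)], by

$$(\nabla e(q,v),\nabla\phi)=(q\nabla v,\nabla\phi)-(f,\phi)\qquad\forall\,\phi\in V.\tag{1.3}$$

For $r\ge0$, the augmented Lagrangian on $K\times V\times V$ is

$$\mathcal L_r(q,v;\mu)=J(q,v)+(\nabla\mu,\nabla e(q,v))+\frac r2\|\nabla e(q,v)\|^2.\tag{1.4}$$

The theorem in question, [1, Theorem 2.2], says that a pair solves (1.1)–(1.2) exactly when it is part of a saddle-point of $\mathcal L_r$. Since $\mathcal L_r$ need not be jointly convex in $(q,v)$, the proof in [1] works with a set of cost and constraint values in $\mathbb R\times V$. It proves that this set is convex, by means of an auxiliary elliptic problem, and that it has an interior point. It then separates the set from a half-line by the Hahn–Banach theorem and rules out a degenerate separating functional.

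Our proof needs none of these steps. It rests on one observation: *for the multiplier $\lambda^*=z-v^*$, the function $v^*$ minimizes $\mathcal L_0(q,\cdot\,;\lambda^*)$ for every $q$ at once.* Only the minimization in $q$ with $v^*$ fixed remains, and that problem is plainly convex. The Lax–Milgram lemma is the only existence theorem used.

The closest related work concerns the reduced functional $q\mapsto\frac12\int_\Omega q|\nabla(u(q)-z)|^2dx$, where $u(q)$ solves the state equation. This functional is known to be convex, with gradient $\frac12(|\nabla z|^2-|\nabla u(q)|^2)$; see Knowles [10], Hào and Quyen [7, 8], and the account in [11, section 2]. The adjoint state $z-u(q)$ is implicit in this gradient, and our inequality (2.3) is the corresponding first-order optimality condition. We derive it by the classical variation along a segment (cf. [3, Chapter II]), without using the convexity or differentiability of the reduced functional. What we add is the observation above, which turns this condition into the global saddle-point inequality. We are not aware of an earlier proof of the theorem along these lines.

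Section 2 contains the complete proof. In section 3 we apply the formula for the multiplier to the finite element convergence theorem [1, Theorem 3.2]. The hypothesis $z\in V$ is not displayed in [1], but it is used there, since $v-z$ is a test function in the proofs of Lemmas 2.1 and 2.3 of that paper. Remark 2.5 shows that the theorem is false without it.

## 2. The continuous saddle-point problem

We prove the theorem of Chen and Zou together with a formula for the multiplier.

**Theorem 2.1.** *Let $z\in V$ and $r\ge0$. A pair $(q^*,v^*)\in K\times V$ solves (1.1)–(1.2) if and only if there is $\lambda^*\in V$ such that*

$$\mathcal L_r(q^*,v^*;\mu)\le\mathcal L_r(q^*,v^*;\lambda^*)\le\mathcal L_r(q,v;\lambda^*)\qquad\forall\,(q,v,\mu)\in K\times V\times V.\tag{2.1}$$

*In that case the only such multiplier is $\lambda^*=z-v^*$.*

By the Lax–Milgram lemma, for each $q\in K$ there is exactly one $u(q)\in V$ with $e(q,u(q))=0$. We need the usual energy estimate for $u(q)$ and one identity.

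**Lemma 2.2.** *For $p,q\in K$ we have $\alpha_1\|\nabla(u(p)-u(q))\|\le\|(p-q)\nabla u(q)\|$.*

*Proof.* With $w=u(p)-u(q)$, the two state equations give

$$\alpha_1\|\nabla w\|^2\le(p\nabla w,\nabla w)=((q-p)\nabla u(q),\nabla w).$$

Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.3.** *Let $v^*\in V$ and $\lambda^*=z-v^*$. Then for all $(q,v)\in K\times V$,*

$$\mathcal L_0(q,v;\lambda^*)=\mathcal L_0(q,v^*;\lambda^*)+\frac12\int_\Omega q|\nabla(v-v^*)|^2dx.$$

*Proof.* By (1.3) and (1.4),

$$\mathcal L_0(q,v;\lambda^*)=\int_\Omega q\Big\{\frac12|\nabla(v-z)|^2+\nabla v\cdot\nabla\lambda^*\Big\}dx-(f,\lambda^*)+R(q).\tag{2.2}$$

Since $v-z=(v-v^*)-\lambda^*$, the expression in braces equals

$$\tfrac12|\nabla(v-v^*)|^2+\tfrac12|\nabla\lambda^*|^2+\nabla v^*\cdot\nabla\lambda^*.$$

Only the first term depends on $v$, and it vanishes at $v=v^*$. ∎

*Proof of Theorem 2.1.* Suppose that (2.1) holds. The choice $\mu=\lambda^*+e(q^*,v^*)$ gives $e(q^*,v^*)=0$. For pairs satisfying (1.2), the second inequality then reads $J(q^*,v^*)\le J(q,v)$.

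Conversely, let $(q^*,v^*)$ solve (1.1)–(1.2), and put

$$\lambda^*=z-v^*,\qquad G(q)=\mathcal L_0(q,v^*;\lambda^*).$$

Then $G(q^*)=J(q^*,v^*)$. By (2.2), $G$ is an affine function plus $R$, so it is convex. For $q\in K$ and $0<t\le1$, let $q_t=(1-t)q^*+tq\in K$ and $v_t=u(q_t)$. Using in turn the minimality of $(q^*,v^*)$, Lemma 2.3, the convexity of $G$, and Lemma 2.2, we get

$$
\begin{aligned}
G(q^*)&\le J(q_t,v_t)=\mathcal L_0(q_t,v_t;\lambda^*)=G(q_t)+\frac12\int_\Omega q_t|\nabla(v_t-v^*)|^2dx\\
&\le(1-t)G(q^*)+tG(q)+\frac{\alpha_2t^2}{2\alpha_1^2}\|(q-q^*)\nabla v^*\|^2.
\end{aligned}
$$

Subtract $(1-t)G(q^*)$, divide by $t$, and let $t\to0$. This gives

$$G(q^*)\le G(q)\qquad\forall\,q\in K.\tag{2.3}$$

Since $e(q^*,v^*)=0$, Lemma 2.3 now yields, for all $(q,v,\mu)\in K\times V\times V$,

$$\mathcal L_r(q^*,v^*;\mu)=G(q^*)\le G(q)\le\mathcal L_0(q,v;\lambda^*)\le\mathcal L_r(q,v;\lambda^*).$$

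The left side does not depend on $\mu$, so (2.1) holds. This proves the equivalence.

For uniqueness, let $\lambda^*$ be any multiplier satisfying (2.1). The quadratic $s\mapsto\mathcal L_r(q^*,v^*+s\phi;\lambda^*)$ is minimal at $s=0$, and its penalty term is $O(s^2)$. Hence

$$(q^*\nabla(v^*+\lambda^*-z),\nabla\phi)=0\qquad\forall\,\phi\in V.\tag{2.4}$$

Taking $\phi=v^*+\lambda^*-z$ gives $\lambda^*=z-v^*$. ∎

*Remark 2.4.* The proof remains valid if $V$ is any closed subspace of $H_0^1(\Omega)$ containing $z$, $K$ is any convex set of measurable functions with values in $[\alpha_1,\alpha_2]$, and $R$ is any finite convex function on $K$. Lemma 2.2, the "if" part of the theorem, and (2.4) do not require $z\in V$. They hold for every $z\in H^1(\Omega)$.

*Remark 2.5.* For every $r\ge0$, the "only if" part can fail when $z\in H^1(\Omega)\setminus V$. Choose $s>0$ with $16rs<1$, and take

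$$\Omega=(0,1),\quad f=0,\quad z=\max\{0,2x-1\},\quad\alpha_1=s,\quad\alpha_2=7s,\quad\beta=\tfrac1{12}.$$

Then $u(q)=0$ for all $q$, so $(q^*,v^*)=(s,0)$ is a minimizer, with value $s$. By (2.4), a multiplier would satisfy $(\lambda^*)'=z'-1$. Let $v=\min\{x,1-x\}$, and let $q=7s$ on $(0,\frac12)$ and $q=s$ on $(\frac12,1)$. The braces in (2.2) equal $-\frac12$ and $\frac72$ on these two intervals, so the integral vanishes. Also $R(q)=s/2$ and $|e(q,v)'|=4s$. Thus

$$\mathcal L_r(q,v;\lambda^*)=\frac s2+8rs^2<s,$$

contrary to (2.1).

## 3. The discrete saddle-point problem

In this section $\Omega$ is a Lipschitz polyhedral domain with a regular family of simplicial triangulations of mesh size $h$. Let $V_h$ be the space of continuous piecewise linear functions, $V_h^0=V_h\cap V$, and $K_h=V_h\cap K$. Define $e_h(q,v)\in V_h^0$ by (1.3) with test functions in $V_h^0$. For $q\in K$, let $u_h(q)\in V_h^0$ be the solution of $e_h(q,u_h(q))=0$.

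Given data $z_h\in V$ and numbers $\delta(h)>0$ tending to zero with $h$, put

$$R_h(q)=\beta\int_\Omega\sqrt{|\nabla q|^2+\delta(h)}\,dx,\qquad J_h(q,v)=\frac12\int_\Omega q|\nabla(v-z_h)|^2dx+R_h(q).$$

Define $\mathcal L_{r,h}$ on $K_h\times V_h^0\times V_h^0$ by (1.4), with $J_h$ and $e_h$ in place of $J$ and $e$. The discretization in [1] is the case $z_h=z$.

**Theorem 3.1.** *If $z_h\in V_h^0$, then $\mathcal L_{r,h}$ has a saddle-point for every $r\ge0$.*

*Proof.* The continuous function $q\mapsto J_h(q,u_h(q))$ attains its minimum on the compact set $K_h$. By Remark 2.4, Theorem 2.1 applies with $V_h^0$, $K_h$, $R_h$, and $z_h$. ∎

Some condition on $z_h$ is needed for existence; see Remark 3.5. The convergence theorem does not require $z_h\in V_h^0$. With $z_h=z$ it contains [1, Theorem 3.2], where the convergence is stated in $L^1\times L^2\times L^2$.

**Theorem 3.2.** *Let $r\ge0$. Along a sequence $h\to0$, suppose that $z_h\to z$ in $V$ and that $(q_h^*,v_h^*;\lambda_h^*)$ is a saddle-point of $\mathcal L_{r,h}$. Then a subsequence converges strongly in $L^1(\Omega)\times V\times V$ to a saddle-point of $\mathcal L_r$.*

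We use the following textbook facts.

(a) Bounded sequences in $BV(\Omega)$ have subsequences converging in $L^1(\Omega)$, and the total variation is lower semicontinuous under $L^1$ convergence [4, section 5.2].

(b) Each $q\in BV(\Omega)$ is the $L^1$ limit of functions $g_n\in W^{1,1}(\Omega)$ with $\int_\Omega|\nabla g_n|dx\to\int_\Omega|Dq|$. Moreover, $C^\infty(\bar\Omega)$ is dense in $W^{1,1}(\Omega)$ [4, sections 5.2 and 4.2].

(c) For $w\in V$ we have $\inf_{\phi\in V_h^0}\|\nabla(w-\phi)\|\to0$. Hence $u_h(q)\to u(q)$ in $V$ for fixed $q\in K$, by Céa's lemma. For $g\in W^{1,p}(\Omega)$ with $d<p<\infty$, the nodal interpolants converge to $g$ in $W^{1,p}(\Omega)$ [2, Chapters 2 and 3].

**Lemma 3.3.** *Let $q_h,q\in K$, with $q_h\to q$ in $L^1(\Omega)$, and let $z_h\to z$ in $V$. Then $u_h(q_h)\to u(q)$ in $V$, and*

$$\int_\Omega q_h|\nabla(u_h(q_h)-z_h)|^2dx\to\int_\Omega q|\nabla(u(q)-z)|^2dx.$$

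*Proof.* By dominated convergence, $\int_\Omega|q_h-q|\,g\,dx\to0$ for each $g\in L^1(\Omega)$. Lemma 2.2, applied in $V_h^0$, and (c) therefore give

$$\alpha_1\|\nabla(u_h(q_h)-u_h(q))\|\le\|(q_h-q)\nabla u(q)\|+\alpha_2\|\nabla(u_h(q)-u(q))\|\to0.$$

So $u_h(q_h)\to u(q)$ in $V$. It follows that $|\nabla(u_h(q_h)-z_h)|^2$ converges in $L^1(\Omega)$ to $g=|\nabla(u(q)-z)|^2$. The bound $0<q_h\le\alpha_2$ and the first sentence of the proof give the second assertion. ∎

The next lemma uses the smoothing, truncation, and interpolation construction of [1].

**Lemma 3.4.** *For each $q\in K$ there are $p_h\in K_h$ with $p_h\to q$ in $L^1(\Omega)$ and $\limsup_{h\to0}R_h(p_h)\le R(q)$.*

*Proof.* Given $\varepsilon>0$, use (b) to choose $g\in C^\infty(\bar\Omega)$ with

$$\|g-q\|_{L^1(\Omega)}<\varepsilon,\qquad R(g)<R(q)+\varepsilon.$$

The truncation $\min\{\alpha_2,\max\{\alpha_1,g\}\}\in W^{1,\infty}(\Omega)$ satisfies the same two inequalities. Its nodal interpolant lies in $K_h$ and, by (c), satisfies them for all small $h$. Since $R_h\le R+\beta|\Omega|\sqrt{\delta(h)}$ on $K_h$, it suffices to let $\varepsilon$ tend to zero slowly enough with $h$. ∎

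*Proof of Theorem 3.2.* By Remark 2.4, $v_h^*=u_h(q_h^*)$, and $q_h^*$ minimizes $J_h(q,u_h(q))$ over $K_h$. For any $q\in K$, Lemmas 3.3 and 3.4 give

$$\limsup_{h\to0}J_h(q_h^*,v_h^*)\le\limsup_{h\to0}J_h(p_h,u_h(p_h))\le J(q,u(q)).\tag{3.1}$$

As $R\le R_h$, the sequence $q_h^*$ is bounded in $BV(\Omega)$. By (a), a subsequence converges in $L^1(\Omega)$ to some $q^*\in K$. Along it, Lemma 3.3 and (a) give $v_h^*\to v^*=u(q^*)$ in $V$ and

$$J(q^*,v^*)\le\liminf_{h\to0}J_h(q_h^*,v_h^*).$$

By (3.1), the pair $(q^*,v^*)$ solves (1.1)–(1.2).

The discrete form of (2.4) says that $v_h^*+\lambda_h^*$ is the orthogonal projection of $z_h$ onto $V_h^0$ for the inner product $(q_h^*\nabla\cdot,\nabla\cdot)$. Hence, by (c) and the convergence of $z_h$,

$$\|\nabla(v_h^*+\lambda_h^*-z_h)\|\le\sqrt{\alpha_2/\alpha_1}\,\inf_{\phi\in V_h^0}\|\nabla(\phi-z_h)\|\to0.$$

Thus $\lambda_h^*\to z-v^*$ in $V$. By Theorem 2.1, $(q^*,v^*;z-v^*)$ is a saddle-point of $\mathcal L_r$. ∎

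*Remark 3.5.* The existence statement [1, Theorem 3.1] places no discreteness condition on the data, but it can fail when $z_h\in V\setminus V_h^0$. Take $\Omega=(-1,1)$ with nodes $-1,0,1$, so that $V_h^0$ is spanned by $\psi=1-|x|$. For $a>0$, let

$$r=0,\quad f=0,\quad\beta=\tfrac1{10},\quad\alpha_1=1,\quad\alpha_2=1+a,\quad z_h=\min\{1,-\tfrac1{12}\log|x|\}.$$

The only discrete minimizer is $(1,0)$, and its value does not depend on $a$. The discrete form of (2.4) forces $\lambda_h^*=\psi$. However,

$$\mathcal L_{0,h}(1+a|x|,-\psi;\psi)=A+aB+\tfrac15\sqrt{a^2+\delta(h)},$$

where $A$ is independent of $a$ and

$$B=\int_0^1x\big(|z_h'|^2+2|z_h'|-1\big)dx\le\frac1{12}+\frac16-\frac12=-\frac14.$$

This value of $\mathcal L_{0,h}$ tends to $-\infty$ as $a\to\infty$, so there is no saddle-point for large $a$. The difficulty is avoided by taking $z_h$ to be the $H_0^1$ projection of $z$ onto $V_h^0$. Both Theorems 3.1 and 3.2 then apply.
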